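# ROBUST IMPROVEMENT IN ESTIMATION OF A COVARIANCE MATRIX FROM INDEPENDENT ELLIPTICAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Kubokawa and Srivastava (1999) proved that, under Stein's loss, the Stein–Dey–Srinivasan estimator dominates the James–Stein estimator, and hence the sample covariance matrix, when the error matrix as a whole is elliptically contoured. That model contains no nonnormal random sample. This paper shows that both estimators dominate the sample covariance matrix for a random sample from any elliptical law with known mean, for all $n\ge p\ge2$, provided the risks are finite. In regression with errors that are normal mixtures over a row covariance, they keep the entire normal-theory gain of the James–Stein estimator. The dominance of the first estimator over the second is also extended in two cases. For $p\le3$ it holds for all orthogonally invariant errors whose residual matrix has distinct eigenvalues. For every $p$ it holds in sufficiently large samples with i.i.d. elliptical errors having a bounded density and more than four moments.

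## 1. Introduction

We work with the linear model

$$\mathbf y=\mathbf A\boldsymbol\beta+\boldsymbol\varepsilon\boldsymbol\Sigma^{1/2}.\tag{1.1}$$

Here $\mathbf y$ and $\boldsymbol\varepsilon$ are $N\times p$, the known $N\times m$ matrix $\mathbf A$ has rank $m$, and $n=N-m\ge p\ge2$. The case $m=0$ is that of a known mean. The positive definite matrix $\boldsymbol\Sigma$ is to be estimated under Stein's loss, while $\boldsymbol\beta$ and the law of $\boldsymbol\varepsilon$ are unknown.

For normal errors, James and Stein (1961) improved on the usual estimator $\hat{\boldsymbol\Sigma}^{UB}$ by a minimax estimator $\hat{\boldsymbol\Sigma}^{JS}$. Stein (1977) and Dey and Srinivasan (1985) improved on this in turn by an orthogonally invariant estimator $\hat{\boldsymbol\Sigma}^{SDS}$. Tsukuma (2016) and Haddouche and Lu (2022) treat singular normal models. The closest predecessor of this paper is Kubokawa and Srivastava (1999), who obtained both improvements in the elliptically contoured distribution (ECD) model, where $\boldsymbol\varepsilon$ has a density $f(\operatorname{tr}\boldsymbol\varepsilon^t\boldsymbol\varepsilon)$. Haddouche, Fourdrinier and Mezoued (2021) and Fourdrinier, Haddouche and Mezoued (2020) allow other losses and $p>n$ within the same model. There is a parallel theory for the multivariate $F$ distribution; see Konno (1991).

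The rows of an ECD matrix are independent only in the normal case. These results therefore do not cover, for instance, a random sample from a multivariate $t$ distribution. For nonnormal samples, Ledoit and Wolf (2018) give large-dimensional asymptotic optimality under Stein's loss, and Ollila and Raninen (2019) give oracle linear shrinkage under squared error. We know of no exact risk inequality for $\hat{\boldsymbol\Sigma}^{SDS}$ under general elliptical sampling.

We consider three models, each of which contains the ECD model.

**(R)** The rows of $\boldsymbol\varepsilon$ are $\rho_a\boldsymbol\omega_a$, where the $\boldsymbol\omega_a$ are independent and uniform on the unit sphere, and $(\rho_1,\dots,\rho_N)$ is any positive random vector independent of them. This includes independent elliptical observations.

**(C)** $\boldsymbol\varepsilon=\mathbf K\mathbf U$, where $\mathbf U$ is uniform on the unit sphere of $\mathbb R^{N\times p}$ and $\mathbf K$ is any nonsingular random $N\times N$ matrix independent of $\mathbf U$. This includes all normal mixtures over a nonsingular row covariance, such as independent $t$ rows, contaminated normal rows and correlated normal rows.

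**(O)** $\boldsymbol\varepsilon\boldsymbol\Gamma$ has the law of $\boldsymbol\varepsilon$ for every orthogonal $\boldsymbol\Gamma$, and the residual matrix $\mathbf W$ defined in Section 2 has distinct eigenvalues almost surely. This includes (R) and (C).

Theorem 1 shows that $\hat{\boldsymbol\Sigma}^{SDS}$ and $\hat{\boldsymbol\Sigma}^{JS}$ dominate $\hat{\boldsymbol\Sigma}^{UB}$ by an explicit margin for all $n\ge p$. It applies under (C), and under (R) when the mean is known and $\boldsymbol\Sigma$ is the covariance matrix. Its first part, restricted to the ECD model, gives the main theorem of Kubokawa and Srivastava. Theorem 2 shows that $\hat{\boldsymbol\Sigma}^{SDS}$ dominates $\hat{\boldsymbol\Sigma}^{JS}$ throughout (O) when $p\le3$. Theorem 3 proves this dominance for every $p$ and large $N$, for i.i.d. elliptical errors with a bounded density and more than four moments. Whether it holds throughout (O) for $p\ge4$ is not settled here.

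## 2. Main results

Let $\mathbf Q$ be an $N\times n$ matrix with orthonormal columns such that $\mathbf Q^t\mathbf A=\mathbf 0$, with $\mathbf Q=\mathbf I$ if $m=0$. Put

$$\mathbf z=\mathbf Q^t\boldsymbol\varepsilon,\qquad \mathbf W=\mathbf z^t\mathbf z,\qquad \mathbf S=\mathbf y^t\mathbf Q\mathbf Q^t\mathbf y=\boldsymbol\Sigma^{1/2}\mathbf W\boldsymbol\Sigma^{1/2}.$$

Write $\mathbf S=\mathbf T\mathbf T^t=\sum_il_i\mathbf h_i\mathbf h_i^t$, where $\mathbf T$ is the lower triangular Cholesky factor, $l_1\ge\dots\ge l_p$, and the $\mathbf h_i$ are orthonormal. With $r_i=p+1-2i$ and $d_i=(n+r_i)^{-1}$, the three estimators are

$$\hat{\boldsymbol\Sigma}^{UB}=n^{-1}\mathbf S,\qquad \hat{\boldsymbol\Sigma}^{JS}=\mathbf T\operatorname{diag}(d_1,\dots,d_p)\mathbf T^t,\qquad \hat{\boldsymbol\Sigma}^{SDS}=\sum_id_il_i\mathbf h_i\mathbf h_i^t .$$

Their risks under the loss $\operatorname{tr}\hat{\boldsymbol\Sigma}\boldsymbol\Sigma^{-1}-\log|\hat{\boldsymbol\Sigma}\boldsymbol\Sigma^{-1}|-p$ are denoted by $R^{UB}$, $R^{JS}$ and $R^{SDS}$. We assume throughout that they are finite, that is, $E\operatorname{tr}\mathbf W<\infty$ and $E\log|\mathbf W|>-\infty$. Set

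$$c=\frac{E\operatorname{tr}\mathbf W}{np},\qquad \delta=\sum_i\log(nd_i)=-\frac12\sum_i\log\Big(1-\frac{r_i^2}{n^2}\Big)>0 .$$

Then $E\mathbf S=cn\boldsymbol\Sigma$. In this notation, Kubokawa and Srivastava proved that $R^{SDS}\le R^{JS}=R^{UB}-\delta$ in the ECD model.

We first express the risks through projections. Let $\mathbf u_1,\dots,\mathbf u_n$ be orthonormal eigenvectors of $\mathbf M=\mathbf z\boldsymbol\Sigma\mathbf z^t$ such that $\mathbf z\boldsymbol\Sigma^{1/2}=\sum_{i\le p}\sqrt{l_i}\,\mathbf u_i\mathbf h_i^t$. For $1\le k\le p$, let $\mathbf P=\sum_{i\le k}\mathbf u_i\mathbf u_i^t$, and let $\mathbf P^0$ be the orthogonal projection onto the span of the first $k$ columns of $\mathbf z$. Define

$$\alpha_k=E\operatorname{tr}\mathbf z^t\mathbf P\mathbf z,\qquad \tau_k=E\operatorname{tr}\mathbf z^t\mathbf P^0\mathbf z .$$

The first trace equals $\sum_{i\le k}l_i\mathbf h_i^t\boldsymbol\Sigma^{-1}\mathbf h_i$. The second is the sum of the squared lengths of the first $k$ columns of the Cholesky factor of $\mathbf W$. Both depend on $\mathbf z$ only through $\mathbf W$, and $\alpha_p=\tau_p=cnp$.

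If $\boldsymbol\Sigma=\mathbf C\mathbf C^t$ is the Cholesky decomposition, then $\mathbf C^{-1}\mathbf S(\mathbf C^t)^{-1}$ has the law of $\mathbf W$, so $R^{JS}$ may be computed at $\boldsymbol\Sigma=\mathbf I$. Summation by parts gives

$$R^{UB}-R^{SDS}=\delta+cp-cnp\,d_p+\sum_{k<p}(d_{k+1}-d_k)\alpha_k,\tag{2.1}$$

$$R^{JS}-R^{SDS}=\sum_{k<p}(d_{k+1}-d_k)(\alpha_k-\tau_k).\tag{2.2}$$

All the coefficients $d_{k+1}-d_k$ are positive.

Instead of a Stein–Haff identity for $\mathbf S$, we apply Stein's integration by parts to one row at a time. Fix $k<p$, let $\mathbf z_a$ and $(\mathbf P\mathbf z)_a$ denote $a$th rows, and let $u_{ai}$ be the $a$th entry of $\mathbf u_i$. Put

$$\pi_a=\sum_{i\le k}u_{ai}^2,\qquad s_a=\sum_{i\le k<j\le p}\frac{l_j}{l_i-l_j}(u_{ai}^2+u_{aj}^2),\qquad \chi(x)=x+\frac2p\,x(1-x).$$

**Lemma 1.** *Let $\mathbf z$ have independent rows $\rho_a\boldsymbol\omega_a$, where the $\rho_a$ are positive constants and the $\boldsymbol\omega_a$ are either all standard normal or all uniform on the unit sphere. Then $l_1>\dots>l_p>0$ and $s_a>0$ almost surely, and*

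$$\sum_a\rho_a^2E\pi_a\ge\frac kn\sum_a\rho_a^2.\tag{2.3}$$

*In the normal case,*

$$E[\mathbf z_a(\mathbf P\mathbf z)_a^t]\ge\rho_a^2\,E[k+(p-k)\pi_a+s_a].\tag{2.4}$$

*In the uniform case, let $E_a$ denote expectation with the $a$th row made uniform on the ball of radius $\rho_a$. Then*

$$E[\mathbf z_a(\mathbf P\mathbf z)_a^t]\ge p^{-1}\rho_a^2\,E_a[k+(p-k)\pi_a+s_a],\tag{2.5}$$

$$E\pi_a\le E_a[\chi(\pi_a)+s_a/p].\tag{2.6}$$

The Appendix contains the proof. Passing from the sphere to the ball by the divergence theorem is a standard device in the estimation of a mean; see Brandwein and Strawderman (1991). Here it lowers $\pi_a$, and (2.6) allows the term $s_a$ to compensate for part of the decrease.

Let $\gamma$ be the unique root in $(0,1)$ of

$$\gamma(p+2-2\gamma/n)=p.\tag{2.7}$$

Clearly $\gamma>p/(p+2)$.

**Proposition 1.** *Let $1\le k<p$. Under* (C),

$$\alpha_k>ck(n+p-k).$$

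*Under* (R) *with $m=0$,*

$$\alpha_k>ck\{n+\gamma(p-k)\}.$$

*The same bounds hold for $\tau_k$, with $\ge$ in place of $>$.*

**Proof.** Under (C), condition on $\mathbf K$. By homogeneity, replacing $\mathbf U$ by a standard normal matrix multiplies both $\alpha_k$ and $c$ by $Np$. After this replacement, $\mathbf W$ has the law it has in the normal case of Lemma 1, with $\rho_1,\dots,\rho_n$ the singular values of $\mathbf Q^t\mathbf K$. Then $cn=\sum\rho_a^2$. Summing (2.4) over $a$ and using (2.3), we obtain

$$\alpha_k>cn\{k+(p-k)k/n\}.$$

Under (R), condition on the radii, so that $cnp=\sum\rho_a^2$. Let $\bar\pi$ and $\bar s>0$ be the averages of $E_a\pi_a$ and $E_as_a$ with weights proportional to $\rho_a^2$. By (2.5), (2.3), (2.6) and the concavity of $\chi$,

$$\alpha_k\ge cn\{k+(p-k)\bar\pi+\bar s\},\qquad k/n\le\chi(\bar\pi)+\bar s/p .$$

Put $x=k\gamma/n$. It suffices to show that $(p-k)\bar\pi+\bar s>(p-k)x$, which is immediate if $\bar\pi\ge x$. Suppose that $\bar\pi<x$. Since (2.7) gives $\chi(x)\le k/n$, we have

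$$\bar s\ge p\{\chi(x)-\chi(\bar\pi)\}=(x-\bar\pi)(p+2-2x-2\bar\pi)>(x-\bar\pi)(p-k).$$

The last step uses $4x\le\min(4,2k)\le k+2$.

Taking expectations removes the conditioning in both models. Finally, let $\boldsymbol\Sigma\to\operatorname{diag}(\mathbf I_k,\mathbf 0)$. Then $\mathbf P\to\mathbf P^0$, and $\alpha_k\to\tau_k$ by dominated convergence. □

**Theorem 1.** *Let $n\ge p\ge2$ and let the risks be finite.*

(a) *Under* (C), *for every $\mathbf A$, $\boldsymbol\beta$ and $\boldsymbol\Sigma$,*

$$R^{SDS}<R^{UB}-\delta,\qquad R^{JS}\le R^{UB}-\delta .$$

(b) *Under* (R) *with $m=0$ and $E\mathbf S=n\boldsymbol\Sigma$, for every $\boldsymbol\Sigma$,*

$$R^{SDS}<R^{UB}-\delta_*,\qquad R^{JS}\le R^{UB}-\delta_*,$$

*where*

$$\delta_*=\delta-(1-\gamma)\sum_i\frac{r_i^2}{n^2-r_i^2}>0 .$$

**Proof.** For any number $g$, we have $k\{n+g(p-k)\}=\sum_{i\le k}(n+gr_i)$. If $c$ times this quantity is substituted for $\alpha_k$, the right side of (2.1) becomes

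$$\delta+cp-c\sum_id_i(n+gr_i)=\delta-c(1-g)\sum_i\frac{r_i^2}{n^2-r_i^2},$$

because the $r_i$ are symmetric about zero. The four risk inequalities follow from Proposition 1, with $g=1$ in (a), and with $g=\gamma$ and $c=1$ in (b).

It remains to prove that $\delta_*>0$. Put $x_i=r_i^2/n^2$ and

$$\kappa(x)=-\frac{1-x}{x}\log(1-x)=1-\sum_{j\ge1}\frac{x^j}{j(j+1)}.$$

Then

$$2\delta_*=\sum_i\frac{x_i}{1-x_i}\{\kappa(x_i)-2(1-\gamma)\}.$$

The function $\kappa$ is decreasing. In view of (2.7), it is enough to verify

$$\kappa\Big(\frac{(p-1)^2}{n^2}\Big)>2(1-\gamma)=\frac4{p+2}\Big(1-\frac{\gamma^2}n\Big).\tag{2.8}$$

For $p\ge5$, since $n\ge p$, this follows from

$$\log\frac{p^2}{2p-1}>\frac{4(p-1)^2}{(p+2)(2p-1)}.$$

At $p=5$ this holds because $\log(25/9)>1.02>64/63$. The derivatives of the two sides with respect to $p$ are

$$\frac{2(p-1)}{p(2p-1)}\qquad\text{and}\qquad\frac{4(p-1)(7p-1)}{(p+2)^2(2p-1)^2}.$$

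The first is larger, since $(p+2)^2(2p-1)\ge14p^2$ for $p\ge5$.

For $p=3$ and $p=4$, monotonicity of $\kappa$ and $\gamma>p/(p+2)$ give the following bounds.

| Case | Left side of (2.8) is at least | Right side is less than |
|---|---|---|
| $p=4,\ n\ge5$ | $\kappa(9/25)>0.79$ | $2/3$ |
| $p=n=4$ | $\kappa(9/16)>0.64$ | $16/27$ |
| $p=3,\ n\ge4$ | $\kappa(1/4)>0.86$ | $4/5$ |
| $p=n=3$ | $\kappa(4/9)>0.73$ | $88/125$ |

For $p=2$, the series gives $\kappa(n^{-2})\ge1-5/(8n^2)$, so we need only $\gamma^2>5/(8n)$. This follows from $\gamma>1/2$ if $n\ge3$, and from $\gamma=2-\sqrt2$ if $n=2$. □

To compare $\hat{\boldsymbol\Sigma}^{SDS}$ with $\hat{\boldsymbol\Sigma}^{JS}$ under (O), we condition on the eigenvalues $\lambda_1>\dots>\lambda_p$ of $\mathbf W$. By invariance we may take $\boldsymbol\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ with $\sigma_1\ge\dots\ge\sigma_p$. We may also write $\mathbf W=\boldsymbol\Gamma^t\boldsymbol\Lambda\boldsymbol\Gamma$, where $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and $\boldsymbol\Gamma$ is an independent Haar orthogonal matrix. Define

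$$\Delta_k=E[\operatorname{tr}\mathbf z^t(\mathbf P-\mathbf P^0)\mathbf z\mid\boldsymbol\Lambda],$$

so that $\alpha_k-\tau_k=E\Delta_k$. This compares a leading eigenspace with the image of a uniformly random subspace. Dedieu and Shub (2003) made a comparison in the same spirit for eigenvalues of complex matrices, but we do not use their result.

**Lemma 2.** *For every $p\ge2$, the following hold.*

(i) $\Delta_{p-1}>0$.

(ii) $\Delta_1\ge0$.

(iii) *For every $k<p$, $|\Delta_k|\le p(\sigma_{k+1}/\sigma_k)\lambda_1^2/\lambda_p$.*

(iv) *There are $\eta,c_0>0$, depending only on $p$, such that if $\lambda_1\le(1+\eta)\lambda_p$, then for every $k<p$,*

$$\Delta_k\ge c_0\,\frac{\sigma_{k+1}}{\sigma_k}\,\frac{(\lambda_1-\lambda_p)^2}{\lambda_p}.$$

This lemma is also proved in the Appendix.

**Theorem 2.** *Let $p=2$ or $3$ and $n\ge p$. Under* (O) *with finite risks, $R^{SDS}<R^{JS}$ for every $\boldsymbol\beta$ and $\boldsymbol\Sigma$.*

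**Proof.** Every index $k$ in (2.2) equals $1$ or $p-1$. Apply parts (i) and (ii) of Lemma 2. □

**Theorem 3.** *Let $p\ge2$, $m\ge0$, $\nu>4$ and $B<\infty$. There is $N_0=N_0(p,m,\nu,B)$ with the following property. Suppose that $N\ge N_0$ and that the rows of $\boldsymbol\varepsilon$ are i.i.d. and spherically symmetric, with covariance $\mathbf I_p$, density at most $B$, and $E\|\boldsymbol\varepsilon_1\|^\nu\le B$. Then $R^{SDS}<R^{JS}$ for every $\mathbf A$ of rank $m$, every $\boldsymbol\beta$ and every $\boldsymbol\Sigma$.*

**Proof.** Model (O) holds, since $\boldsymbol\varepsilon$ has an invariant density. Let $\mathcal G$ be the event $\lambda_1\le(1+\eta)\lambda_p$. By (2.2) and parts (iii) and (iv) of Lemma 2, it suffices to show that

$$c_0E\Big[\frac{(\lambda_1-\lambda_p)^2}{\lambda_p};\mathcal G\Big]>p\,E\Big[\frac{\lambda_1^2}{\lambda_p};\mathcal G^c\Big].\tag{2.9}$$

This condition does not involve $\boldsymbol\Sigma$. We show that it eventually holds along any sequence of permitted laws and designs with $N\to\infty$, which proves the existence of $N_0$. Constants $C$ depend only on $p,m,\nu,B$.

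If $\mathbf a_1,\dots,\mathbf a_m$ is an orthonormal basis of the column space of $\mathbf A$, then

$$\mathbf W=\boldsymbol\varepsilon^t\boldsymbol\varepsilon-\sum_j\boldsymbol\varepsilon^t\mathbf a_j\mathbf a_j^t\boldsymbol\varepsilon .$$

By the Marcinkiewicz–Zygmund inequality, the subtracted sum and the matrix $\mathbf Z=N^{-1/2}(\mathbf W-N\mathbf I)$ are bounded in $L^{\nu/2}$. Hence $P(\mathcal G)\to1$ and $\lambda_p/N\to1$ in probability.

By Lyapunov's theorem, every subsequential limit of $Z_{12}$ is a centered normal variable. Its variance is at least $1/2$, because

$$E\varepsilon_{11}^2\varepsilon_{12}^2=\frac{E\|\boldsymbol\varepsilon_1\|^4}{p(p+2)}\ge\frac p{p+2}.$$

Since $\lambda_1-\lambda_p\ge2|W_{12}|$, Fatou's lemma shows that the left side of (2.9) has lower limit at least $2c_0$.

On $\mathcal G^c$ we have $\|\mathbf Z\|\ge\sqrt N\eta/(2+\eta)$, and therefore

$$\lambda_1^2/\lambda_p\le C\|\mathbf Z\|^2N/\lambda_p .$$

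By Hölder's inequality, the right side of (2.9) tends to zero if $E(N/\lambda_p)^q$ is eventually bounded for each $q>0$. This bound also ensures that the risks are finite.

To prove it, form $J=\lfloor N/(m+p)\rfloor$ disjoint blocks of $m+p$ rows. For each block choose an $N\times p$ matrix $\mathbf Q_j$, supported on that block, with orthonormal columns and $\mathbf Q_j^t\mathbf A=\mathbf 0$. Let $\xi_j$ be the squared smallest singular value of $\mathbf Q_j^t\boldsymbol\varepsilon$. The $\xi_j$ are independent, and $\lambda_p\ge\sum_j\xi_j$.

If $\xi_j\le x$, some row of $\mathbf Q_j^t\boldsymbol\varepsilon$ lies within $\sqrt{px}$ of the span of the others. A block has a bounded density in dimension $D=p(m+p)$. Splitting according to whether its norm exceeds $L$, we get

$$P(\xi_j\le x)\le C(\sqrt x\,L^{D-1}+L^{-2}).$$

The choice $L=x^{-1/(2D+2)}$ shows that $E\xi_j^{-\zeta}\le C$ for $\zeta=1/(D+2)$. For $J\ge q/\zeta$, the arithmetic–geometric mean inequality and Jensen's inequality now give

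$$E(J/\lambda_p)^q\le\prod_jE\xi_j^{-q/J}\le C^{q/\zeta}.\qquad\square$$

We close with remarks on sharpness. The bound (A.5) in the Appendix and dominated convergence show that $R^{SDS}\to R^{JS}$ as all ratios $\sigma_k/\sigma_{k+1}$ tend to infinity. For the normal model, this limit was studied by Takemura and Sheena (2005). Since $R^{JS}=R^{UB}-\delta$ under normality, the margin in Theorem 1(a) cannot be increased.

In Theorem 1(b), $\delta_*/\delta\to(p-2)/(p+2)$ as $n\to\infty$, and this limiting fraction is best possible. To see this, take all $\rho_a^2=p$, and let $\mathbf x_a$ consist of the first $k$ entries of $\mathbf z_a$. Conditioning on the $\mathbf x_a$, and then using the law of large numbers and bounded convergence, we find

$$\tau_k-nk=E\sum_aP^0_{aa}(p-\|\mathbf x_a\|^2)\longrightarrow pk-E\|\mathbf x_1\|^4=\frac{p\,k(p-k)}{p+2}.$$

Hence $(R^{UB}-R^{JS})/\delta\to(p-2)/(p+2)$ for this law, and $R^{SDS}$ comes arbitrarily close to $R^{JS}$.

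Dominance over $\hat{\boldsymbol\Sigma}^{UB}$ cannot hold throughout (O), because $\mathbf W$ may be concentrated arbitrarily near $n\mathbf I$. Two questions remain open. We have not proved Theorem 1(b) with an unknown mean. Nor have we proved that $\Delta_k\ge0$ for all $\boldsymbol\Lambda$ when $2\le k\le p-2$, which would remove the restriction on $p$ in Theorem 2.

## APPENDIX

**Proof of Lemma 1.** The proof has four steps.

*Step 1: distinct eigenvalues.* Write $\mathbf x=\mathbf z\boldsymbol\Sigma^{1/2}$, so that $\mathbf S=\sum_a\mathbf x_a^t\mathbf x_a$. Add the terms one at a time. Almost surely, each new row has a nonzero component in every eigenspace of the preceding sum. By strict interlacing, the nonzero eigenvalues remain simple and the rank increases until it reaches $p$.

In particular, since $n-1\ge p-1$, the sum with row $a$ omitted has simple eigenvalues almost surely. Given the other rows, we therefore have $l_1>\dots>l_p>0$ whenever $\mathbf z_a$ avoids $p$ hyperplanes through the origin. Off these hyperplanes $\mathbf P$ is smooth in $\mathbf z_a$, and $s_a>0$ because $\mathbf z_a\ne\mathbf 0$.

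*Step 2: proof of (2.3).* Put $\theta_a=\log\rho_a^2$. We have

$$\sum_{i\le k}\log l_i=\max_{\mathbf V^t\mathbf V=\mathbf I_k}\log|\mathbf V^t\mathbf S\mathbf V| .$$

By the Cauchy–Binet formula, each determinant is a nonnegative combination of exponentials of linear functions of $\boldsymbol\theta$. The left side is therefore convex in $\boldsymbol\theta$. It is uniformly Lipschitz, and its derivative in $\theta_a$ is $\sum_{i\le k}(\mathbf x_a\mathbf h_i)^2/l_i=\pi_a$.

Subtract its value at $\boldsymbol\theta=\mathbf 0$ and take expectations. The result is a symmetric convex function with partial derivatives $E\pi_a$. Monotonicity of its gradient, applied to $\boldsymbol\theta$ and the point with coordinates $a,b$ exchanged, gives

$$(\theta_a-\theta_b)(E\pi_a-E\pi_b)\ge0 .$$

As $\sum_a\pi_a=k$, Chebyshev's sum inequality yields (2.3).

*Step 3: proof of (2.4) and (2.5).* Vary only row $a$. Set $l_j=0$ and $\mathbf h_j=\mathbf 0$ for $j>p$, and put $\mathbf w_{ij}=u_{ai}\sqrt{l_j}\,\mathbf h_j+u_{aj}\sqrt{l_i}\,\mathbf h_i$. Then $\mathbf u_i^t(d\mathbf M)\mathbf u_j=(d\mathbf x_a)\mathbf w_{ij}$, so

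$$d\mathbf P=\sum_{i\le k<j\le n}\frac{(d\mathbf x_a)\mathbf w_{ij}}{l_i-l_j}(\mathbf u_i\mathbf u_j^t+\mathbf u_j\mathbf u_i^t).\tag{A.1}$$

The Jacobian of $\mathbf x_a\mapsto(\mathbf P\mathbf x)_a$ is thus $\pi_a\mathbf I+\sum\mathbf w_{ij}\mathbf w_{ij}^t/(l_i-l_j)$. It is similar to the Jacobian of $\mathbf z_a\mapsto(\mathbf P\mathbf z)_a$. Taking traces,

$$\operatorname{div}_{\mathbf z_a}(\mathbf P\mathbf z)_a=p\pi_a+\sum_{i\le k<j\le n}\frac{l_ju_{ai}^2+l_iu_{aj}^2}{l_i-l_j}=k+(p-k)\pi_a+s_a.\tag{A.2}$$

The sum of (A.2) over $a$ is the known divergence of a truncated singular value decomposition; compare Candès, Sing-Long and Trzasko (2013).

The exceptional hyperplanes are handled by convexity. The function $\Phi=\frac12\sum_{i\le k}l_i$ is a maximum of convex quadratic functions of $\mathbf z_a$, and $(\mathbf P\mathbf z)_a=(\nabla\Phi)\boldsymbol\Sigma^{-1}$. Convolve $\Phi$ with smooth probability densities whose supports shrink to the origin. The resulting vector fields have nonnegative divergence and uniformly linear growth. Off the hyperplanes they converge to $(\mathbf P\mathbf z)_a$, together with their derivatives.

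Each of these smooth fields $\boldsymbol\phi$ satisfies Stein's identity

$$E[\mathbf z_a\boldsymbol\phi^t]=\rho_a^2E\operatorname{div}\boldsymbol\phi$$

in the normal case. In the uniform case, the divergence theorem gives

$$E[\mathbf z_a\boldsymbol\phi^t]=p^{-1}\rho_a^2E_a\operatorname{div}\boldsymbol\phi .$$

Dominated convergence on the left and Fatou's lemma on the right prove (2.4) and (2.5).

*Step 4: proof of (2.6).* Replace $\mathbf z_a$ by $r\mathbf z_a$, where $0<r\le1$. By Step 1, $\pi_a(r)$ is almost surely smooth in $r$. Formula (A.1) gives

$$r\pi_a'(r)=2\sum_{i\le k<j\le n}\frac{l_i+l_j}{l_i-l_j}u_{ai}^2u_{aj}^2\le2\pi_a(1-\pi_a)+s_a,$$

since $4u_{ai}^2u_{aj}^2\le(u_{ai}^2+u_{aj}^2)^2\le u_{ai}^2+u_{aj}^2$. Insert this bound in

$$\pi_a(1)=\int_0^1\{\pi_a(r)+p^{-1}r\pi_a'(r)\}\,pr^{p-1}\,dr$$

and take expectations. □

**Proof of Lemma 2.** Fix $\boldsymbol\Lambda$. We may take $\mathbf z=\boldsymbol\Lambda^{1/2}\boldsymbol\Gamma$. The discriminant of $\mathbf M$ is analytic in $\boldsymbol\Gamma$ and nonzero at $\operatorname{diag}(\pm1,1,\dots,1)$. Hence $\mathbf M$ has distinct eigenvalues almost surely.

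We begin with a pointwise inequality. For $s>0$, let $\mathbf P'$ maximize $\operatorname{tr}\mathbf P'\mathbf z(\boldsymbol\Sigma-s\mathbf I)\mathbf z^t$ among orthogonal projections of rank $k$. The matrix $\boldsymbol\Sigma-s\mathbf I$ need not be positive definite. The optimality of $\mathbf P'$ and of $\mathbf P$ gives

$$s\operatorname{tr}\mathbf z^t(\mathbf P-\mathbf P')\mathbf z\ \ge\ \operatorname{tr}(\mathbf P-\mathbf P')\mathbf M\ \ge\ 0.\tag{A.3}$$

The last inequality is strict unless $\mathbf P=\mathbf P'$.

*Part (i).* For $k=p-1$ and $s=\sigma_p$ we can take $\mathbf P'=\mathbf P^0$. If $\mathbf P=\mathbf P^0$, then $\mathbf P^0$ commutes with $\mathbf M$. This forces the last column of $\mathbf z$ to be orthogonal to the others. The last coordinate vector is then an eigenvector of $\mathbf W$, an event of probability zero. Thus $\Delta_{p-1}>0$.

*Part (ii).* The proof uses a maximum principle in the gaps between the $\log\lambda_a$. Let $d\mathbf v$ be uniform probability on the unit sphere. For $\theta>0$ and any positive definite $\boldsymbol\Lambda$, define

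$$F_\theta(\boldsymbol\Lambda)=\frac1\theta E\log\int\Big(\frac{\mathbf v^t\boldsymbol\Lambda\mathbf v}{\mathbf v^t\boldsymbol\Gamma\boldsymbol\Sigma^{-1}\boldsymbol\Gamma^t\mathbf v}\Big)^\theta d\mathbf v,\qquad F_0(\boldsymbol\Lambda)=\int\log(\mathbf v^t\boldsymbol\Lambda\mathbf v)\,d\mathbf v .$$

These functions are smooth and orthogonally invariant. Let $E_\theta$ denote expectation when $\boldsymbol\Gamma$ is Haar and, given $\boldsymbol\Gamma$, the density of $\mathbf v$ is proportional to the first integrand. Under $E_0$, $\mathbf v$ is uniform.

Along any smooth curve of matrices $\boldsymbol\Lambda$, write $\ell=\log(\mathbf v^t\boldsymbol\Lambda\mathbf v)$. Differentiation gives

$$F_\theta'=E_\theta\ell',\qquad F_\theta''\ge E_\theta\ell'',$$

where the omitted term is $\theta$ times a mean conditional variance. Equality holds for $\theta=0$.

Take $\boldsymbol\Lambda=\operatorname{diag}(e^{x_1},\dots,e^{x_p})$, and put

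$$q_a=\frac{\lambda_av_a^2}{\mathbf v^t\boldsymbol\Lambda\mathbf v},\qquad \mu_a=\frac{\partial F_\theta}{\partial x_a}=E_\theta q_a,\qquad D_j=\sum_{a\le j}\frac\partial{\partial x_a}.$$

The straight line in direction $D_j$ gives

$$D_j^2F_\theta\ge\sum_{a\le j<b}E_\theta q_aq_b .$$

Next, rotate $\boldsymbol\Lambda$ in the coordinate plane $(a,b)$. Along this curve $F_\theta''=0$, while at the starting point

$$\ell''=2(\lambda_a-\lambda_b)\Big(\frac{q_b}{\lambda_b}-\frac{q_a}{\lambda_a}\Big)-\frac{4(\lambda_a-\lambda_b)^2}{\lambda_a\lambda_b}q_aq_b .$$

For $\lambda_a\ne\lambda_b$, it follows that

$$E_\theta q_aq_b\ge\frac{\lambda_a\mu_b-\lambda_b\mu_a}{2(\lambda_a-\lambda_b)}.$$

Both bounds are equalities for $\theta=0$. Set $G=F_\theta-F_0$, $g_a=\partial G/\partial x_a$ and $G_j=g_1+\dots+g_j$. If $x_1\ge\dots\ge x_p$ and $x_j>x_{j+1}$, subtraction gives

$$2D_jG_j\ge\sum_{a\le j<b}\frac{\lambda_ag_b-\lambda_bg_a}{\lambda_a-\lambda_b}.\tag{A.4}$$

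The function $G$ is symmetric in $\mathbf x$ and is unchanged when a constant is added to all coordinates. In particular, $G_0=G_p=0$.

We claim that every $G_j$ is nonnegative when $x_1\ge\dots\ge x_p$. If not, then for some $L$ the minimum of $G_j(\mathbf x)$ over $j$ and over the compact set

$$\{x_p=0,\quad 0\le x_a-x_{a+1}\le L\ \text{ for }a<p\}$$

is negative. Choose a minimizing $\mathbf x$, and the smallest minimizing $j$ at that point. Then $g_j<0\le g_{j+1}$, so symmetry forces $x_j>x_{j+1}$. This gap can be decreased within the set, and hence $D_jG_j\le0$.

For fixed $a\le j$, the weights $w_b=\lambda_a/(\lambda_a-\lambda_b)$, $b>j$, are positive and nonincreasing. With $w_{p+1}=0$,

$$\sum_{b>j}w_bg_b=\sum_{b>j}(w_b-w_{b+1})(G_b-G_j)>0,$$

because all terms are nonnegative and the last is positive. For fixed $b>j$, the weights $w_a'=\lambda_b/(\lambda_a-\lambda_b)$, $a\le j$, are positive and nondecreasing. With $w_0'=0$,

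$$-\sum_{a\le j}w'_ag_a=\sum_{a\le j}(w'_a-w'_{a-1})(G_{a-1}-G_j)\ge0 .$$

Thus the right side of (A.4) is positive. This contradiction proves the claim, and consequently

$$E_\theta\sum_a\lambda_aq_a-E_0\sum_a\lambda_aq_a=\sum_{j<p}(\lambda_j-\lambda_{j+1})G_j\ge0 .$$

Now $\sum_a\lambda_aq_a=\mathbf u^t\mathbf z\mathbf z^t\mathbf u$, where $\mathbf u$ is the unit vector along $\boldsymbol\Lambda^{1/2}\mathbf v$. Under $E_0$, $\mathbf u$ is distributed as the normalized first column of $\mathbf z$. The ratio in the definition of $F_\theta$ equals $1/(\mathbf u^t\mathbf M^{-1}\mathbf u)$. As $\theta\to\infty$, the conditional law of $\mathbf u$ therefore concentrates on $\pm\mathbf u_1$. Bounded convergence gives $\Delta_1\ge0$.

*Part (iii).* The projection $\mathbf I-\mathbf P^0$ annihilates the first $k$ columns of $\mathbf z$. In operator norm, therefore, $\|(\mathbf I-\mathbf P^0)\mathbf M\|\le\sigma_{k+1}\lambda_1$. Also $\|\mathbf M^{-1}\mathbf P\|=1/l_k\le1/(\sigma_k\lambda_p)$. Since the two projections have equal rank,

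$$\|\mathbf P-\mathbf P^0\|=\|(\mathbf I-\mathbf P^0)\mathbf P\|\le\frac{\sigma_{k+1}\lambda_1}{\sigma_k\lambda_p}.\tag{A.5}$$

Multiplication by $\operatorname{tr}\mathbf z\mathbf z^t\le p\lambda_1$ proves (iii).

*Part (iv).* By homogeneity assume $\lambda_p=1$. Write $\mathbf W=\mathbf I+\mathbf F$ and $h=\|\mathbf F\|=\lambda_1-1$. Bounded convergence shows that $\Delta_k$ is continuous in $\boldsymbol\Sigma$, so we may assume $\sigma_k>\sigma_{k+1}$. For $i\le k<j$, put

$$b_{ij}=\frac{\sigma_j}{\sigma_i-\sigma_j},\qquad b=b_{k,k+1}.$$

If $b>p^2$, replace $\boldsymbol\Sigma$ by $\boldsymbol\Sigma-s\mathbf I$, with $s>0$ chosen to make $b=p^2$. By (A.3), this does not increase $\Delta_k$. After the shift, $\sigma_{k+1}>0$ and all $b_{ij}>-1$. Whether or not a shift was made,

$$|b_{ij}|\le b\le p^2,\qquad \sum_{i\le k<j}b_{ij}\ge b/2,\tag{A.6}$$

and $b$ is at least the original ratio $\sigma_{k+1}/\sigma_k$. All $O$-constants below depend only on $p$.

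Partition matrices after the $k$th coordinate, and let $\mathbf V=(\mathbf I_k,\mathbf X^t)^t$. Index the rows of $\mathbf X$ by $j>k$. For $\|\mathbf X\|\le1$ and small $h$, the columns of $\mathbf z\mathbf V$ span an invariant subspace of $\mathbf M$ exactly when

$$\boldsymbol\Sigma_{22}(\mathbf W_{21}+\mathbf W_{22}\mathbf X)(\mathbf W_{11}+\mathbf W_{12}\mathbf X)^{-1}=\mathbf X\boldsymbol\Sigma_{11}.$$

Equivalently, $X_{ji}=b_{ij}\,\mathcal R(\mathbf X)_{ji}$, where

$$\mathcal R(\mathbf X)=(\mathbf F_{21}+\mathbf F_{22}\mathbf X-\mathbf X\mathbf F_{11}-\mathbf X\mathbf F_{12}\mathbf X)(\mathbf I+\mathbf F_{11}+\mathbf F_{12}\mathbf X)^{-1}.$$

On the unit ball, $\mathcal R$ and its derivative are $O(h)$. For $h$ small in terms of $p$, the contraction principle gives a unique solution in that ball. It satisfies

$$\mathbf X=O(bh),\qquad X_{ji}=b_{ij}F_{ji}+O(bh^2).\tag{A.7}$$

We check that this invariant subspace is the leading one. After a left rotation we may take $\mathbf z=\mathbf W^{1/2}$. Replace $\mathbf F$ by $r\mathbf F$, where $0\le r\le1$. By the min–max principle, if $h<p^{-2}$ then

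$$l_k\ge\sigma_k=(1+1/b)\sigma_{k+1}>(1+h)\sigma_{k+1}\ge l_{k+1}$$

for all $r$. Thus $\mathbf P$ is continuous in $r$, as is the projection $\tilde{\mathbf P}$ obtained from the fixed point. The two commute, because $\tilde{\mathbf P}$ commutes with $\mathbf M$. Hence $\operatorname{tr}\mathbf P\tilde{\mathbf P}$ is a continuous integer-valued function of $r$. It equals $k$ at $r=0$, so $\tilde{\mathbf P}=\mathbf P$.

It follows that $\operatorname{tr}\mathbf z^t(\mathbf P-\mathbf P^0)\mathbf z=\psi(\mathbf X)-\psi(\mathbf 0)$, where

$$\psi(\mathbf X)=\operatorname{tr}(\mathbf V^t\mathbf W\mathbf V)^{-1}\mathbf V^t\mathbf W^2\mathbf V=k+\operatorname{tr}(\mathbf V^t\mathbf V)^{-1}\mathbf V^t\mathbf F\mathbf V+O(h^2).$$

The derivative of the remainder with respect to $\mathbf X$ is also $O(h^2)$. By (A.7),

$$\psi(\mathbf X)-\psi(\mathbf 0)=2\sum_{i\le k<j}b_{ij}F_{ji}^2+O(bh^3).$$

Let $\bar\lambda$ be the mean of the $\lambda_a$. For $i\ne j$, the fourth moments of a Haar matrix give

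$$EF_{ji}^2=\frac{\sum_a(\lambda_a-\bar\lambda)^2}{(p-1)(p+2)}\ge\frac{h^2}{2(p-1)(p+2)}.$$

This expectation is the same for all pairs $i\ne j$, so (A.6) yields

$$\Delta_k\ge bh^2\Big\{\frac1{2(p-1)(p+2)}-O(h)\Big\}.$$

Taking $\eta$ small enough completes the proof. □
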